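\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\operatorname{E}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dcov}{\operatorname{dcov}}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\dto}{\overset{\mathcal D}{\longrightarrow}}

\title{Necessary and sufficient conditions in limit theorems for the
distance covariance of long-range dependent time series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
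We study the empirical distance cross-covariance of two independent
subordinated Gaussian time series. For all memory parameters and all
Hermite ranks, including the critical case, we prove a limit theorem
under a condition on the marginal distributions that is both necessary
and sufficient. For the classical normalization this condition is the
existence of first moments. For the non-standard normalizations it is a
strictly weaker condition on the tail of the product of the
observations. If one series has a regularly varying tail that is too
heavy, we obtain a different limit, which is a functional of a Poisson
process. The non-central case rests on a limit theorem for products of
independent Hilbert space-valued processes. That theorem needs no
Gaussian structure, and we apply it to linear processes as well.
\end{abstract}

\tableofcontents

\section{Introduction}

Suppose that two stationary time series $(X_j)$ and $(Y_j)$ have been
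observed at times $1,\dots,n$, and that we must decide whether they are
independent. For long-range dependent (LRD) data, \citet{BD} proposed a
decision based on empirical distance cross-covariances. We derive the
null limit of these statistics on the whole parameter range of their
model, and we determine exactly for which marginal distributions this
limit is valid.

Cross-correlations can miss any dependence that is not linear. The
distance covariance of \citet{SRB},
\[
\dcov(X,Y)=\iint|\varphi_{X,Y}(s,t)-\varphi_X(s)\varphi_Y(t)|^2
\,\frac{ds\,dt}{s^2t^2},
\]
compares characteristic functions and vanishes only under independence.
Its empirical version was analyzed for i.i.d.\ data by \citet{SRB} and
\citet{Ly}, and under mixing conditions by \citet{DMMW} and \citet{Kr}.
\citet{DFG} treat related kernel statistics for weakly dependent data.
In these settings the statistic is of order $1/n$ under independence.

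The closest earlier result for LRD data is the main theorem of
\citet[Theorem 2.2]{BD}. There $X_j=G_1(\xi_j)$ and $Y_j=G_2(\eta_j)$
have finite means, and $(\xi_j)$, $(\eta_j)$ are independent Gaussian
sequences with memory parameters $D_\xi,D_\eta\in(0,1)$. The theorem
gives a Gaussian limit for the underlying empirical process if both
parameters exceed $1/2$. It gives a non-Gaussian limit if
$D_\xi+D_\eta<1$ and $G_1=G_2=\mathrm{id}$. Thus it says nothing about
non-Gaussian observations once one parameter is at most $1/2$. Even for
Gaussian observations it omits the line $D_\xi+D_\eta=1$ and part of the
region above this line.

Much more is known about partial sums of a single subordinated sequence.
The basic theorems are due to \citet{BM}, \citet{DM} and \citet{Ta}.
Hilbert space versions are the subject of \citet{DZ} and \citet{DRZ},
and \citet{BH} discusses recent functional versions. Products of LRD
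sequences with Gaussian or polynomial structure appear in \citet{FT} and
\citet{BT17}, and a critical case appears in \citet{BT16}. For
real-valued functionals with regularly varying tails, \citet{SH} found
that long memory and heavy tails compete: the limit is a Hermite
variable, a stable variable, or a sum of the two.

This paper adds three results. First, we remove all restrictions on
$D_\xi,D_\eta,G_1,G_2$, and we replace the moment assumption by a
necessary and sufficient condition. With finite means, sufficiency is
accessible to Wiener chaos methods. Most of the work goes into infinite
means and into necessity, where nothing at all is assumed about the
tails. We are not aware of an earlier converse of this kind. Second, we
show that a competition like that of Sly and Heyde takes place beyond
the threshold, and we identify the limit. Third, we prove a non-central
limit theorem for arbitrary independent stationary processes. Its
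assumptions concern only the covariances and partial sums of each
process separately.

Section~\ref{sec:main} sets up the notation and states these results.
Section~\ref{sec:outline} splits their proofs into auxiliary statements,
and Section~\ref{sec:examples} gives examples.
Appendix~\ref{app:tools} collects the tools that we quote, and
Appendix~\ref{app:proofs} contains all proofs.

\section{Main results}\label{sec:main}

We first rewrite the statistic in terms of indicator functions
(Section~\ref{sub:notation}). The theorems for subordinated Gaussian
data follow in Section~\ref{sub:main}, and the theorem for general
processes in Section~\ref{sub:nclt}.

\subsection{Basic notations and outline of approach}\label{sub:notation}

Let $\cH$ be the complex space $L^2(\R^2,s^{-2}t^{-2}ds\,dt)$. For
$0\le h<n$ put
\[
\Delta_{n,h}(s,t)=\frac1n\sum_{j=1}^{n-h}e^{i(sX_j+tY_{j+h})}
-\frac1{n(n-h)}\sum_{j=1}^{n-h}e^{isX_j}\sum_{j=1}^{n-h}e^{itY_{j+h}},
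\]
and put $\Delta_{n,h}=0$ for $h\ge n$. The empirical distance
cross-covariance is $\dcov_n(X,Y;h)=\|\Delta_{n,h}\|_\cH^2$. For $h=0$
this is the definition of \citet{BD}. For $h\ge1$ they center with the
marginals of the full sample. Their function then equals $-h/n$ at the
origin and does not belong to $\cH$. The version above repairs this by a
change that is uniformly $O(h/n)$.

As in \citet{Ly}, we embed the real line in $L^2(\R)$ by
\[
\phi(z)(x)=1\{z>x\}-1\{0>x\},\qquad
\|\phi(z)-\phi(z')\|^2=|z-z'|,
\]
and we write $\chi_x(z)=|\phi(z)(x)|$. For sequences $A,B$ in real
separable Hilbert spaces let
\[
S_n(A,B)=\sum_{j=1}^nA_j\otimes B_j
-\frac1n\sum_{j=1}^nA_j\otimes\sum_{j=1}^nB_j .
\]
Adding constants to $A$ or $B$ does not change $S_n(A,B)$. Set
\[
S_{n,h}=S_{n-h}\big((\phi(X_j))_j,(\phi(Y_{j+h}))_j\big)\in L^2(\R^2),
\qquad
(\cF f)(s,t)=-st\iint e^{i(sx+ty)}f(x,y)\,dx\,dy .
\]
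Since $\cF(\phi(z)\otimes\phi(z'))=(e^{isz}-1)(e^{itz'}-1)$,
Plancherel's theorem gives
\begin{equation}\label{eq:iso}
n\Delta_{n,h}=\cF S_{n,h},\qquad \|\cF f\|_\cH=2\pi\|f\|.
\end{equation}
Upper bounds for $S_{n,h}$ will come from truncated Hermite expansions.
Lower bounds will use that $S_{n,h}(x,y)$ is built from counts.

\begin{assumption}\label{ass}
The sequences $(\xi_j)_{j\in\mathbb Z}$ and $(\eta_j)_{j\in\mathbb Z}$
are independent, stationary and Gaussian, with mean $0$ and variance
$1$. Their covariances are $\rho_\xi(k)=k^{-D_\xi}L_\xi(k)$ and
$\rho_\eta(k)=k^{-D_\eta}L_\eta(k)$ for $k\ge1$, where $D_\xi,D_\eta>0$
and $L_\xi,L_\eta$ are slowly varying and eventually positive. The
observations are $X_j=G_1(\xi_j)$ and $Y_j=G_2(\eta_j)$ with measurable
$G_1,G_2$, and neither $X_1$ nor $Y_1$ is almost surely constant.
\end{assumption}

Let $H_p$ be the Hermite polynomials, scaled so that
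$\E H_p(\xi_1)^2=1$, and put
\[
J_p(x)=\E[1\{X_1>x\}H_p(\xi_1)],\qquad
K_q(y)=\E[1\{Y_1>y\}H_q(\eta_1)].
\]
Following \citet{DT}, let $r_1$ be the least $p\ge1$ with
$J_p\not\equiv0$, and $r_2$ the least $q\ge1$ with $K_q\not\equiv0$.
Both are finite. The joint memory of the two series is described by
\[
\gamma(k)=\rho_\xi(k)^{r_1}\rho_\eta(k)^{r_2},\qquad
\delta=r_1D_\xi+r_2D_\eta .
\]
There are three cases, with normalizations
\[
d_n^2=\begin{cases}
n&\text{if }\sum_k\gamma(k)<\infty\quad\text{(summable case)},\\
2n\sum_{k=1}^n\gamma(k)&\text{if }\delta=1,\ \sum_k\gamma(k)=\infty
\quad\text{(critical case)},\\
n^2\gamma(n)&\text{if }\delta<1\quad\text{(non-central case)}.
\end{cases}
\]
In the critical case, $R$ denotes a standard normal variable. In the
non-central case, $R=[\mathbb A,\mathbb B]$, where
\begin{equation}\label{eq:bracket}
[\mathbb A,\mathbb B]=\lim_{l\to\infty}l\sum_{k=1}^l
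\big(\mathbb A(\tfrac kl)-\mathbb A(\tfrac{k-1}l)\big)\otimes
\big(\mathbb B(\tfrac kl)-\mathbb B(\tfrac{k-1}l)\big)
-\mathbb A(1)\otimes\mathbb B(1)
\end{equation}
in mean square. Here $\mathbb A,\mathbb B$ are independent Hermite
processes of orders $r_1,r_2$ with Hurst indices $1-r_1D_\xi/2$ and
$1-r_2D_\eta/2$, scaled as in (G5) of Appendix~\ref{app:tools}. The
limit exists by Theorem~\ref{thm:product}.

\subsection{Main theorems}\label{sub:main}

Define
\[
\Psi(s,t)=\E[e^{isX_1}H_{r_1}(\xi_1)]\,\E[e^{itY_1}H_{r_2}(\eta_1)],
\qquad
\kappa=4\pi^2\int J_{r_1}^2\int K_{r_2}^2\in(0,\infty].
\]

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold.
\begin{itemize}
\item[(i)] Suppose that $\sum_k\gamma(k)<\infty$. If $\E|X_1|<\infty$
and $\E|Y_1|<\infty$, then $\sqrt n\,\Delta_{n,h}\dto Z_h$ in $\cH$,
jointly for finitely many lags. The $Z_h$ are centered and jointly
Gaussian, with $Z_h(-s,-t)=\overline{Z_h(s,t)}$ and
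\[
\E\big[Z_h(s,t)\overline{Z_{h'}(s',t')}\big]=\sum_{k\in\mathbb Z}
\Cov(e^{isX_0},e^{is'X_k})\Cov(e^{itY_h},e^{it'Y_{k+h'}}).
\]
Conversely, if $n\dcov_n(X,Y;h)$ is bounded in probability for some $h$,
then $\E|X_1|<\infty$ and $\E|Y_1|<\infty$.
\item[(ii)] Suppose that $\sum_k\gamma(k)=\infty$, and fix $h\ge0$. The
following statements are equivalent.
\begin{itemize}
\item[(a)] The marginal distributions satisfy
\begin{equation}\label{eq:T}
n\,\E\min\big\{1,\ |X_1Y_1|/d_n^2\big\}\longrightarrow0.\tag{T}
\end{equation}
\item[(b)] The sequence $(n/d_n)\Delta_{n,h}$ is tight in $\cH$.
\item[(c)] $\kappa<\infty$ and $(n/d_n)^2\dcov_n(X,Y;h)\dto\kappa R^2$.
\end{itemize}
If they hold, then $(n/d_n)\Delta_{n,h}\dto R\,\Psi$ in $\cH$, jointly
for finitely many lags and with the same variable $R$ at every lag.
\end{itemize}
\end{theorem}

\begin{remark}
\begin{enumerate}
\item[(i)] If $D_\xi,D_\eta>1/2$, then $\delta>1$. If
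$G_1=G_2=\mathrm{id}$, then $r_1=r_2=1$. Hence Theorem~\ref{thm:main}
contains both parts of the theorem of \citet{BD}. For $r_1=r_2=1$ and
$\delta<1$, the limit $R\Psi$ is their double Wiener--It\^o integral,
taken over $\R^2$; see the proof of Proposition~\ref{prop:poly}.
\item[(ii)] Finite means imply \eqref{eq:T}, because $d_n^2/n\to\infty$.
If $\delta<1$, finite moments of some order greater than $1/(2-\delta)$
are enough. In that case Karamata's theorem shows that \eqref{eq:T} is
equivalent to $nP(|X_1Y_1|>d_n^2)\to0$.
\end{enumerate}
\end{remark}

For the test statistic of \citet{BD}, whose limit they derived for
$D_\xi,D_\eta>1/2$, we obtain the following.

\begin{corollary}\label{cor:test}
Let Assumption~\ref{ass} hold, let $X_1,Y_1$ have finite means, and let
$\sum_h|a_h|<\infty$. Then
\[
\frac{n^2}{d_n^2}\sum_{h\ge0}a_h\dcov_n(X,Y;h)\dto
\begin{cases}
\sum_{h}a_h\|Z_h\|_\cH^2&\text{if }\sum_k\gamma(k)<\infty,\\
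\kappa R^2\sum_ha_h&\text{otherwise.}
\end{cases}
\]
\end{corollary}

Next we describe what replaces these limits when one tail is too heavy.
Suppose that $P(|X_1|>x)$ is regularly varying with index
$-\tau\in(-1,0)$, and that $P(\pm X_1>x)/P(|X_1|>x)\to p_\pm$. Choose
$b_n$ with $nP(|X_1|>b_n)\to1$. Let $(x_k,y_k)_k$ be the points of a
Poisson process with intensity
$\tau|x|^{-\tau-1}(p_+1_{x>0}+p_-1_{x<0})\,dx\,P(Y_1\in dy)$, and put
\[
\Xi=4\pi^2\iint\Big(\sum_k\chi_x(x_k)
\big[1\{y_k>y\}-P(Y_1>y)\big]\Big)^2dy\,dx .
\]

\begin{theorem}\label{thm:heavy}
Let Assumption~\ref{ass} hold, let $X_1$ be as above, and let
$\E|Y_1|<\infty$. Suppose that $d_n^2/b_n\to\lambda\in[0,\infty]$. Then
$0<\Xi<\infty$ almost surely, and for each $h$ the following holds.
\begin{itemize}
\item[(i)] If $\lambda=0$, which is always the case for $\delta\ge1$,
then $(n^2/b_n)\dcov_n(X,Y;h)\dto\Xi$.
\item[(ii)] If $0<\lambda<\infty$, then $\kappa<\infty$ and
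$(n^2/b_n)\dcov_n(X,Y;h)\dto\Xi+\lambda\kappa R^2$, where $\Xi$ and $R$
are independent.
\item[(iii)] If $\lambda=\infty$, then $\delta<1$ and \eqref{eq:T}
holds.
\end{itemize}
\end{theorem}

Theorem~\ref{thm:main} allows both means to be infinite. If they are and
its conditions fail, we do not identify a limit.

\subsection{A non-central limit theorem for products of Hilbert
space-valued LRD processes}\label{sub:nclt}

The next theorem does not use Assumption~\ref{ass}. It shows that, under
strong enough memory, the separate scaling limits of two independent
processes determine the limit of their empirical cross-covariance.

\begin{theorem}\label{thm:product}
Let $(A_j)$ and $(B_j)$ be independent, stationary, centered and square
integrable sequences in real separable Hilbert spaces. Suppose that
$\gamma_A(k)=\E\langle A_0,A_k\rangle$ and
$\gamma_B(k)=\E\langle B_0,B_k\rangle$ are regularly varying with
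indices $-\alpha$ and $-\beta$, where $\alpha,\beta>0$ and
$\alpha+\beta<1$. Suppose also that the finite-dimensional distributions
of
\[
\frac1{n\gamma_A(n)^{1/2}}\sum_{1\le j\le nu}A_j,\qquad
\frac1{n\gamma_B(n)^{1/2}}\sum_{1\le j\le nu}B_j,\qquad 0\le u\le1,
\]
converge to those of processes $\mathbb A$ and $\mathbb B$, which we
take to be independent. Then the limit \eqref{eq:bracket} exists, and
\[
\frac{S_n(A,B)}{n(\gamma_A(n)\gamma_B(n))^{1/2}}\dto
[\mathbb A,\mathbb B].
\]
\end{theorem}

\begin{remark}
For arbitrary independent stationary series with finite means, take
$A_j=\phi(X_j)-\E\phi(X_j)$ and $B_j=\phi(Y_j)-\E\phi(Y_j)$. Then
$2\gamma_A(k)=\E|X_0-X'|-\E|X_0-X_k|$, where $X'$ is an independent copy
of $X_0$. Whenever the theorem applies, \eqref{eq:iso} gives
\[
\frac{\dcov_n(X,Y;h)}{\gamma_A(n)\gamma_B(n)}\dto
4\pi^2\big\|[\mathbb A,\mathbb B]\big\|^2 .
\]
\end{remark}

\section{Outline of proofs and auxiliary results}\label{sec:outline}

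Assumption~\ref{ass} is in force throughout this section. Write
$\zeta_j=(\xi_j,\eta_j)$ and $\bar\rho=\max(|\rho_\xi|,|\rho_\eta|)$.
Since $\bar\rho$ decays polynomially, $\bar\rho(k)<1$ for $k\ne0$. We
can therefore fix an integer $m>r_1+r_2$ with
\begin{equation}\label{eq:m}
\sum_{k\ne0}\bar\rho(k)^m\le\tfrac12 .
\end{equation}
For a function $f$ on $\R^2$, let $\|f\|_\theta$ be the $L^\theta$-norm
of $f(\zeta_1)$. If this norm is finite for some $\theta>1$, all Hermite
coefficients of $f$ exist by H\"older's inequality. We then write
$\Pi f$ for the part of the Hermite expansion of total degree less than
$m$.

Our basic tool is a Rosenthal-type inequality. For indicators of rare
events it gives the same orders as under independence. The idea of using
Meyer's inequalities for such sums is due to \citet{NN}. Related moment
bounds can be found in \citet{BS} and \citet{MZ}.

\begin{lemma}\label{lem:mom}
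Let $\omega_1,\dots,\omega_n\in[-1,1]$, $W=\sum_j\omega_j^2$ and
$\nu\in\{1,2,4,8,\dots\}$. For real-valued $f$, and with $C$ independent
of $n$, $f$ and the weights,
\begin{gather}
\tfrac12W\|f-\Pi f\|_2^2\le
\Big\|\sum_j\omega_j(f-\Pi f)(\zeta_j)\Big\|_2^2
\le\tfrac32W\|f-\Pi f\|_2^2,\label{eq:M1}\\
\Big\|\sum_j\omega_j(f-\Pi f)(\zeta_j)\Big\|_{2\nu}
\le C\big(W^{1/2}\|f\|_2+W^{1/(2\nu)}\|f\|_{2\nu}\big),\label{eq:M2}\\
\Big\|\sum_j\omega_j^2f(\zeta_j)\Big\|_\nu
\le C\big(W\|f\|_1+W^{1/\nu}\|f\|_\nu\big),\label{eq:M3}
\end{gather}
provided the right-hand sides are finite. Moreover, \eqref{eq:M1} holds
for Hilbert space-valued $f$.
\end{lemma}

The convergence statements are reduced to the real-valued sums
\[
M_n(p,q,h)=\sum_{j=1}^nH_p(\xi_j)H_q(\eta_{j+h}),\qquad
Q_{n,h}=S_{n-h}\big((H_{r_1}(\xi_j))_j,(H_{r_2}(\eta_{j+h}))_j\big).
\]

\begin{proposition}\label{prop:poly}
In the summable case, the variables $n^{-1/2}M_n(p,q,h)$ with $p\ge r_1$
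and $q\ge r_2$ converge jointly to centered Gaussian variables
$Z(p,q,h)$. These are uncorrelated for different $(p,q)$, and
\[
\E Z(p,q,h)Z(p,q,h')=\sum_k\rho_\xi(k)^p\rho_\eta(k+h'-h)^q .
\]
In the other two cases, $Q_{n,0}/d_n\dto R$, $\Var R>0$, and
$Q_{n,h}-Q_{n,0}=o_P(d_n)$.
\end{proposition}

The reduction itself does not require square integrability.

\begin{proposition}\label{prop:red}
Let $\sum_k\gamma(k)=\infty$. Let $u,v$ be measurable maps from $\R$ to
real separable Hilbert spaces, and suppose that
$\Lambda=(1+\|u(\xi_1)\|^2)(1+\|v(\eta_1)\|^2)$ satisfies
\begin{equation}\label{eq:Lambda}
n\E\min\{1,\Lambda/d_n^2\}\to0 .
\end{equation}
Then $u_p=\E[u(\xi_1)H_p(\xi_1)]$ and $v_q=\E[v(\eta_1)H_q(\eta_1)]$
exist. If they vanish for $1\le p<r_1$ and $1\le q<r_2$, then
\[
S_n\big((u(\xi_j))_j,(v(\eta_j))_j\big)
=Q_{n,0}\,u_{r_1}\otimes v_{r_2}+o_P(d_n).
\]
For $u=\phi\circ G_1$ and $v=\phi\circ G_2$, conditions
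\eqref{eq:Lambda} and \eqref{eq:T} are equivalent.
\end{proposition}

For the converse statements put
\[
F_1(x)=\E\chi_x(X_1),\quad F_2(y)=\E\chi_y(Y_1),\quad
\mu_n(x,y)=nF_1(x)F_2(y),\quad O_M=\R^2\setminus[-M,M]^2 .
\]
Thus $\mu_n(x,y)$ is the expected number of observations beyond $(x,y)$.
Where this number is at least one, the dependence cannot make the
fluctuations of smaller order than under independence.

\begin{lemma}\label{lem:lower}
Suppose that $0$ is a median of $X_1$ and of $Y_1$. There are $c>0$,
$M_0$ and $n_0$ such that, for all $M\ge M_0$ and $n\ge n_0$,
\[
P\Big(\iint_{O_M}S_{n,0}^2\ge
c\iint_{O_M\cap\{\mu_n\ge1\}}\mu_n\Big)\ge c .
\]
\end{lemma}

Where $\mu_n<1$, we use instead that a count is at most its own square.
The two regions together give the next result.

\begin{proposition}\label{prop:nec}
Let $\sum_k\gamma(k)=\infty$. Then \eqref{eq:T} holds if
\begin{equation}\label{eq:star}
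\lim_{M\to\infty}\limsup_{n\to\infty}
P\Big(\iint_{O_M}S_{n,0}^2>\varepsilon d_n^2\Big)=0
\quad\text{for all }\varepsilon>0 .
\end{equation}
\end{proposition}

Finally, Theorem~\ref{thm:heavy} needs rare events to be asymptotically
Poisson and independent of $Q_{n,0}$. For a single Gaussian sequence,
results of this type go back to \citet{Be} and \citet{SH}. From the
latter we take the use of hypercontractivity to exclude clusters.

\begin{proposition}\label{prop:poisson}
Let $g_n:\R^2\to[0,1]$ be measurable with $n\E g_n(\zeta_1)\to\mu<\infty$.
Then $\E\prod_{j=1}^n(1-g_n(\zeta_j))\to e^{-\mu}$. If $\delta<1$, then
for every bounded Lipschitz function $\psi$,
\[
\E\Big[\psi(Q_{n,0}/d_n)\prod_{j=1}^n(1-g_n(\zeta_j))\Big]
\to e^{-\mu}\E\psi(R).
\]
\end{proposition}

\section{Examples}\label{sec:examples}

\subsection{Subordinated Gaussian processes}

Monotone transformations have rank one. For $G_1=G_2=\mathrm{id}$, both
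$J_1$ and $K_1$ equal the standard normal density, so $\kappa=\pi$. Take
two fractional Gaussian noises with Hurst index $3/4$. Then
$\gamma(k)\sim9/(64k)$, and
\[
\frac n{\log n}\dcov_n(X,Y;h)\dto\frac{9\pi}{32}R^2,
\qquad R\sim\mathcal N(0,1).
\]
Now transform the first series monotonically. The result persists, with
a different constant, if $P(|X_1|>x)=o(1/x)$. It fails for a Cauchy
marginal, because $\E\min\{|X_1Y_1|,n\log n\}$ is then of order
$\log n$. In the non-central case, by contrast, both marginals may be
Cauchy.

For squared series, $G_1(x)=G_2(x)=x^2$, both ranks equal two. The
classical normalization is then correct whenever $D_\xi+D_\eta>1/2$. For
$D_\xi+D_\eta<1/2$ the variable $R$ lies in the fourth Wiener chaos.

\subsection{Linear processes}

\begin{corollary}\label{cor:linear}
Let $X_j=\sum_{k\ge0}c_k\varepsilon_{j-k}$, where $c_k$ is regularly
varying with index $-(1+\alpha)/2$. Suppose that the $\varepsilon_j$ are
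i.i.d.\ with mean $0$ and variance $1$, and that some power of the
modulus of their characteristic function is integrable. Let $(Y_j)$ be
an independent process of the same kind with parameter $\beta$. If
$\alpha,\beta>0$ and $\alpha+\beta<1$, then for each $h$,
\[
\big(\Cov(X_0,X_n)\Cov(Y_0,Y_n)\big)^{-1/2}\Delta_{n,h}(s,t)\dto
-st\,\varphi_X(s)\varphi_Y(t)\,R\quad\text{in }\cH .
\]
Here $R$ corresponds to $r_1=r_2=1$, $D_\xi=\alpha$ and $D_\eta=\beta$.
\end{corollary}

\appendix

\section{Gaussian subordination and long-range dependence}
\label{app:tools}

\subsection*{Wiener chaos}

Write $\xi_j=I_1(e_j^1)$ and $\eta_j=I_1(e_j^2)$, where $I_k$ is the
$k$-fold Wiener--It\^o integral and the unit vectors satisfy
$e_i^1\perp e_j^2$ for all $i,j$. Let $\nabla$ be the Malliavin
derivative, and let $\mathsf N$ be the operator that multiplies the
$k$th chaos by $k$. We use the following known facts.
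\begin{itemize}
\item[(G1)] $\E[H_p(\xi_i)H_q(\xi_j)]=1\{p=q\}\rho_\xi(i-j)^p$ and
$H_p'=\sqrt p\,H_{p-1}$.
\item[(G2)] On Gaussian polynomials of bounded degree, all $L^\nu$-norms
with $1\le\nu<\infty$ are equivalent. If $\bar\rho(i-j)\le\rho$, then
$\E|g(\zeta_i)g(\zeta_j)|\le\|g\|_{1+\rho}^2$. See
\citet[Theorems 5.1 and 5.10]{Ja}.
\item[(G3)] Let $1<\nu<\infty$, and let $\Phi$ be a Gaussian polynomial
without chaos components of order less than $m$. Then
$\|\mathsf N^{m/2}\Phi\|_\nu\asymp\|\nabla^m\Phi\|_\nu$, with constants
depending only on $m$ and $\nu$. These are Meyer's inequalities
\citep[Theorem 1.5.1]{Nu}. The additional term $\|\Phi\|_\nu$ there is
removed by $m$ applications of the vector-valued Poincar\'e inequality
\citep[Theorem 2.2]{Pi}, since $\E\nabla^k\Phi=0$ for $k<m$.
\item[(G4)] A vector of multiple integrals of fixed orders is
asymptotically Gaussian if its covariance matrix converges and, for each
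of its symmetric kernels $f_n$, of order $k$ say,
$\|f_n\otimes_lf_n\|\to0$ for $1\le l<k$. See
\citet[Theorems 5.2.7 and 6.2.3]{NP}.
\item[(G5)] If $rD_\xi<1$, then
$n^{-1}\rho_\xi(n)^{-r/2}\sum_{1\le j\le nu}H_r(\xi_j)$ converges in
finite-dimensional distributions to a Hermite process $\mathbb A$ of
order $r$, with
$\E\mathbb A(u)\mathbb A(v)=\int_0^u\int_0^v|x-y|^{-rD_\xi}dx\,dy$
\citep{DM,Ta}.
\end{itemize}
We also use Theorem 4.2 of \citet{Bi}, which we call the approximation
theorem. It states that $T_n\dto T$ if $T_{n,l}\dto T_l$ for each $l$,
$T_l\dto T$, and $\lim_l\limsup_nP(\|T_n-T_{n,l}\|>\varepsilon)=0$ for
all $\varepsilon>0$.

\subsection*{Regular variation}

For Karamata's theorem and Potter's bounds see
\citet[Section 1.5]{BGT}. Call $a=|\rho_\xi|^u|\rho_\eta|^v$, with
integers $u,v\ge0$, a monomial, and call it proper if $u+v>0$. Put
$[a]_n=\sum_{|k|<n}|a(k)|$. By Karamata's theorem,
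$n[\gamma]_n\asymp d_n^2$, and $d_n$ is regularly varying with index
\[
H=\max\{1/2,\,1-\delta/2\}<1 .
\]

\begin{lemma}\label{lem:rv}
Let $a,b$ be monomials.
\begin{itemize}
\item[(i)] $\sum_{j=1}^na(i-j)b(j-l)\le C[ab]_n$ for $1\le i,l\le n$.
\item[(ii)] If $a,b$ are proper and $ab\le|\gamma|$, then
$[a]_n[b]_n=O(d_n^2)$. The bound is $o(d_n^2)$ if $\delta\ge1$ or
$ab=o(\gamma)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The majorant $a^*(k)=\sup_{j\ge|k|}a(j)$ is asymptotically
equivalent to $a(k)$, and likewise for $b$. Both majorants are symmetric
and decrease in $|k|$. By the rearrangement inequality the sum is at
most $[a^*b^*]_n\le C[ab]_n$.

(ii) If both indices of regular variation exceed $-1$, then
$[a]_n[b]_n\asymp n^2a(n)b(n)$. This suffices, since
$n^2\gamma(n)=o(d_n^2)$ for $\delta\ge1$. Otherwise one factor is
$n^{o(1)}$ and the other is $O(n^{1-\varepsilon})$ for some
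$\varepsilon>0$, so the product is $o(n)$.
\end{proof}

\section{Proofs}\label{app:proofs}

The letters $c,C$ denote positive constants that may change from line to
line. By independence and stationarity, $S_{n,h}$ has the law of
$S_{n-h,0}$. Statements about a single lag therefore need to be proved
only for $h=0$.

\begin{proof}[Proof of Lemma~\ref{lem:mom}]
By (G1), the covariance of $(f-\Pi f)(\zeta_i)$ and $(f-\Pi f)(\zeta_j)$
is at most $\bar\rho(i-j)^m\|f-\Pi f\|_2^2$ in modulus. The same bound
holds for the expected inner product in the Hilbert space-valued case.
Together with \eqref{eq:m} and
$2|\omega_i\omega_j|\le\omega_i^2+\omega_j^2$, this proves
\eqref{eq:M1}.

For $\nu=1$, \eqref{eq:M3} is the triangle inequality. We proceed by
induction in two steps.

\emph{Step 1: \eqref{eq:M3} for $\nu$ implies \eqref{eq:M2} for $\nu$.}
Polynomials are dense in $L^{2\nu}$ and $\Pi$ is bounded there, so let
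$f$ be a polynomial. Put $g=\mathsf N^{-m/2}(f-\Pi f)$ and
$\Phi=\sum_j\omega_jg(\zeta_j)$. The sum in \eqref{eq:M2} equals
$\mathsf N^{m/2}\Phi$. We have
\[
\nabla^mg(\zeta_j)=\sum_{\iota\in\{1,2\}^m}\partial_\iota g(\zeta_j)\,
e_j^{\iota_1}\otimes\dots\otimes e_j^{\iota_m}.
\]
With $\tilde g=\sum_\iota(\partial_\iota g)^2$, the Cauchy--Schwarz
inequality and \eqref{eq:m} give
\[
\|\nabla^m\Phi\|^2\le\sum_{i,j}|\omega_i\omega_j|\bar\rho(i-j)^m
\big(\tilde g(\zeta_i)\tilde g(\zeta_j)\big)^{1/2}
\le\tfrac32\sum_j\omega_j^2\tilde g(\zeta_j).
\]
By (G3), $\|\tilde g\|_1\le C\|f\|_2^2$ and
$\|\tilde g\|_\nu\le C\|f\|_{2\nu}^2$. Now apply (G3) to $\Phi$ and
\eqref{eq:M3} to $\tilde g$.

\emph{Step 2: \eqref{eq:M2} for $\nu$ implies \eqref{eq:M3} for $2\nu$.}
Define $\theta_0\in(1,2)$ by $1/\theta_0=1-1/(2m)$. For $(p,q)\ne(0,0)$,
H\"older's inequality in $j$ yields
\begin{equation}\label{eq:low}
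\Big\|\sum_j\omega_j^2H_p(\xi_j)H_q(\eta_j)\Big\|_2^2
\le\sum_i\omega_i^2\sum_j\omega_j^2\bar\rho(i-j)
\le CW\cdot W^{1-1/m}=CW^{2/\theta_0}.
\end{equation}
The coefficients of $\Pi f$ are bounded by $C\|f\|_{\theta_0}$, and its
constant term by $\|f\|_1$. We use (G2) and \eqref{eq:low} for $\Pi f$,
and \eqref{eq:M2} with weights $\omega_j^2$ for $f-\Pi f$. This gives
\[
\Big\|\sum_j\omega_j^2f(\zeta_j)\Big\|_{2\nu}
\le C\sum_{\theta\in\{1,\theta_0,2,2\nu\}}W^{1/\theta}\|f\|_\theta .
\]
The quantity $W^{1/\theta}\|f\|_\theta$ is log-convex in $1/\theta$, so
the terms with $\theta=1$ and $\theta=2\nu$ dominate.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:product}]
For $u\in(0,1]$ put
$\mathbf a_n(u)=A_{\lceil nu\rceil}/\gamma_A(n)^{1/2}$ and
$k_n^A(u,v)=\E\langle\mathbf a_n(u),\mathbf a_n(v)\rangle$. Define
$\mathbf b_n$ and $k_n^B$ in the same way. The normalized statistic is
\[
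R_n=\int_0^1\mathbf a_n\otimes\mathbf b_n
-\int_0^1\mathbf a_n\otimes\int_0^1\mathbf b_n .
\]
Off the diagonal, $k_n^A(u,v)\to k^A(u,v)=|u-v|^{-\alpha}$. By
Karamata's theorem, $k_n^A$ is bounded in $L^\theta([0,1]^2)$ for every
$\theta<1/\alpha$. Hence it converges in all these spaces. The analogous
statement holds for $B$. Since $\alpha+\beta<1$, we can choose conjugate
exponents $\theta<1/\alpha$ and $\theta'<1/\beta$.

Let $P_l$ be the operator that averages over the intervals
$((k-1)/l,k/l]$. Define $R_{n,l}$ like $R_n$, with $P_l\mathbf b_n$ in
place of $\mathbf b_n$. By independence,
\[
\E\|R_n-R_{n,l}\|^2
=\iint k_n^A\cdot\big((I-P_l)\otimes(I-P_l)\big)k_n^B .
\]
The operators $(I-P_l)\otimes(I-P_l)$ have norm at most $4$ on
$L^{\theta'}$ and tend strongly to zero. H\"older's inequality gives
\[
\varepsilon_l^2:=\limsup_n\E\|R_n-R_{n,l}\|^2\le
\|k^A\|_\theta\big\|((I-P_l)\otimes(I-P_l))k^B\big\|_{\theta'}
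\longrightarrow0 .
\]
For fixed $l$, the variable $R_{n,l}$ is a continuous function of the
integrals $\int_0^{k/l}\mathbf a_n$ and $\int_0^{k/l}\mathbf b_n$,
$k\le l$. These differ from the normalized partial sums by $o_P(1)$.
Thus $R_{n,l}\dto R^{(l)}$, jointly for finitely many $l$, where
$R^{(l)}$ is the $l$th approximation in \eqref{eq:bracket}. Fatou's
lemma gives
$\E\|R^{(l)}-R^{(l')}\|^2\le(\varepsilon_l+\varepsilon_{l'})^2$. So the
limit \eqref{eq:bracket} exists, and the approximation theorem completes
the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:poly}]
First let $\delta\ge1$. We follow the contraction method of
\citet[Chapter 7]{NP}. For $p\ge r_1$ and $q\ge r_2$ we have
$M_n(p,q,h)/d_n=I_{p+q}(f_n)$, where $f_n$ is the symmetrization of
\[
(p!\,q!)^{-1/2}d_n^{-1}\sum_j(e_j^1)^{\otimes p}\otimes
(e_{j+h}^2)^{\otimes q}.
\]
A contraction $f_n\otimes_lf_n$ with $1\le l<p+q$ is a fixed linear
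combination of tensors in which $u$ factors $e^1$ and $v=l-u$ factors
$e^2$ have been paired. Consider the proper monomials
$a=|\rho_\xi|^u|\rho_\eta|^v$ and
$b=|\rho_\xi|^{p-u}|\rho_\eta|^{q-v}$. The squared norm of such a tensor
is at most
\[
d_n^{-4}\sum_{i,j,i',j'\le n}a(i-j)b(j-j')a(j'-i')b(i'-i)
\le Cd_n^{-4}\,[\gamma]_n\,n[a]_n[b]_n\longrightarrow0 .
\]
Here we summed over $j$ by Lemma~\ref{lem:rv}(i) and then used
Lemma~\ref{lem:rv}(ii).

In the summable case the covariances converge to the stated limits by
(G1) and dominated convergence, since $\rho_\eta(k+h)\sim\rho_\eta(k)$.
So (G4) applies. In the critical case,
\[
\Var M_n(r_1,r_2,0)=n\sum_{|k|<n}\gamma(k)+O(n^2\gamma(n))\sim d_n^2 .
\]
The centering term of $Q_{n,0}$ has second moment at most
$[\rho_\xi^{r_1}]_n[\rho_\eta^{r_2}]_n=o(d_n^2)$. Hence (G4) gives
$Q_{n,0}/d_n\dto R$.

For $\delta<1$ this convergence follows from (G5) and
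Theorem~\ref{thm:product}. To see that $\Var R>0$, write
$R^{(l)}=\iint f_l\,d\mathbb A\,d\mathbb B$, with the step function
$f_l=l\sum_k1_{((k-1)/l,k/l]^2}-1_{(0,1]^2}$. The spectral form of the
covariance in (G5) gives
\[
\E(R^{(l)})^2=c\iint|\hat f_l(x,y)|^2
|x|^{r_1D_\xi-1}|y|^{r_2D_\eta-1}dx\,dy .
\]
Moreover, almost everywhere,
\[
\hat f_l(x,y)\to\frac{e^{i(x+y)}-1}{i(x+y)}
-\frac{e^{ix}-1}{ix}\,\frac{e^{iy}-1}{iy}.
\]
Since $\E R=0$, Fatou's lemma shows that $\Var R>0$. For $r_1=r_2=1$ the
last display also identifies the spectral kernel of $R$.

Finally, $Q_{n,h}-Q_{n,0}=M_n(r_1,r_2,h)-M_n(r_1,r_2,0)+O_P(1)$. The
difference of the two sums has variance at most
\[
n\sum_{|k|<n}|\rho_\xi(k)|^{r_1}
\big|2\rho_\eta(k)^{r_2}-\rho_\eta(k+h)^{r_2}-\rho_\eta(k-h)^{r_2}\big|.
\]
The summands are $o(\gamma(k))$. If $\sum_k\gamma(k)=\infty$, the
variance is therefore $o(d_n^2)$.
\end{proof}

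\begin{proof}[Proof of Proposition~\ref{prop:red}]
Let $f$ be any Hilbert space-valued function on $\R^2$ with
$n\E\min\{1,\|f(\zeta_1)\|^2/d_n^2\}\to0$. We first show that $\Pi f$
exists and that
\begin{equation}\label{eq:trunc}
\sum_{j=1}^n(f-\Pi f)(\zeta_j)=o_P(d_n).
\end{equation}
Put $f'=f1\{\|f\|\le d_n\}$ and $f''=f-f'$. Fix $\theta$ with
$1<\theta<\min\{\theta_0,1/H\}$. For $\sigma\in\{1,\theta\}$, Potter's
bounds give
\[
\|f''\|_\sigma^\sigma\le\sum_{k\ge0}d_{2^{k+1}n}^\sigma
P\big(\|f(\zeta_1)\|>d_{2^kn}\big)
=o(1)\sum_{k\ge0}\frac{d_{2^{k+1}n}^\sigma}{2^kn}=o(d_n^\sigma/n).
\]
In particular $\|f\|_\theta<\infty$. We decompose
$f-\Pi f=(f'-\Pi f')+f''-\Pi f''$ and treat the three parts in turn.

By \eqref{eq:M1}, the sum of the first part has second moment at most
$\frac32n\|f'\|_2^2=o(d_n^2)$. The sum of the second part vanishes
outside an event of probability at most $nP(\|f(\zeta_1)\|>d_n)\to0$. In
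the third part, the constant term contributes at most
$n\|f''\|_1=o(d_n)$. By \eqref{eq:low}, each of the finitely many other
terms has $L^2$-norm at most $C\|f''\|_\theta\,n^{1/\theta_0}=o(d_n)$.
This proves \eqref{eq:trunc}.

By \eqref{eq:Lambda}, this argument applies to $u$, $v$ and
$u\otimes v$. We may center $u$ and $v$, as this changes $\Lambda$ only
by a bounded factor. The sums of $\Pi u$ and $\Pi v$ are $O_P(n)$, and
$d_n=o(n)$. Up to $o_P(d_n)$, the statistic therefore equals
\[
\sum_{p+q<m}u_p\otimes v_q\,M_n(p,q,0)
-\sum_{p,q<m}u_p\otimes v_q\,
\frac1n\sum_{j=1}^nH_p(\xi_j)\sum_{j=1}^nH_q(\eta_j),
\]
where $p\ge r_1$ and $q\ge r_2$. Let $(p,q)\ne(r_1,r_2)$, so that
$\rho_\xi^p\rho_\eta^q=o(\gamma)$. The two random factors then have
second moments at most $n[\rho_\xi^p\rho_\eta^q]_n=o(d_n^2)$ and
$[\rho_\xi^p]_n[\rho_\eta^q]_n=o(d_n^2)$. The remaining terms add up to
$Q_{n,0}\,u_{r_1}\otimes v_{r_2}$.

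For the last assertion, $\Lambda=1+|X_1|+|Y_1|+|X_1Y_1|$, so
\eqref{eq:Lambda} implies \eqref{eq:T}. Conversely, choose
$\varepsilon\in(0,1)$ with $P(|Y_1|\ge\varepsilon)\ge\varepsilon$. By
independence,
\[
\E\min\{1,|X_1Y_1|/d_n^2\}\ge\varepsilon^2\E\min\{1,|X_1|/d_n^2\}.
\]
The same argument applies to $Y_1$. Since $n/d_n^2\to0$ and
$\min\{1,\cdot\}$ is subadditive, \eqref{eq:Lambda} follows.
\end{proof}

In the next two proofs we use the counts
\[
N_1(x)=\sum_{j=1}^n\chi_x(X_j),\quad N_2(y)=\sum_{j=1}^n\chi_y(Y_j),\quad
N(x,y)=\sum_{j=1}^n\chi_x(X_j)\chi_y(Y_j).
\]
They satisfy $|S_{n,0}|=|N-N_1N_2/n|$. By \eqref{eq:M3},
\begin{equation}\label{eq:counts}
\E N^2\le C(\mu_n+\mu_n^2),\qquad
\E N_i^2\le C(nF_i+n^2F_i^2),\quad i=1,2 .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
The assumption on the medians gives $F_1,F_2\le1/2$. We first show that,
uniformly in $(x,y)\in O_{M_0}$ with $\mu_n(x,y)\ge1$,
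\begin{equation}\label{eq:anti}
P\big(S_{n,0}(x,y)^2\ge c\,\mu_n(x,y)\big)\ge c .
\end{equation}
By symmetry assume that $|x|>M_0$. Put $f=\chi_x\circ G_1$. Then
$\|\Pi f\|_2\le C\|f\|_{4/3}=CF_1^{3/4}$. Since $F_1(x)\to0$ as
$|x|\to\infty$, a large $M_0$ ensures $\|f-\Pi f\|_2^2\ge F_1/2$.

We have $S_{n,0}(x,y)=\pm\sum_j\omega_jf(\xi_j)$ with
$\omega_j=\chi_y(Y_j)-N_2/n$, and here $W=N_2(1-N_2/n)$. Since
$nF_2\ge1$, \eqref{eq:counts} and the Paley--Zygmund inequality give
$P(N_2\ge nF_2/2)\ge c$. By (G1), $\Var N_2\le n[\rho_\eta]_n=o(n^2)$,
so $P(N_2>3n/4)\to0$ uniformly in $y$. For large $n$, the event
$\{W\ge nF_2/8\}$ thus has probability at least $c$.

Condition on a realization of $(\eta_j)$ in this event. The weights are
then constants, and $WF_1\ge\mu_n/8\ge1/8$. Split the sum into the
orthogonal parts
\[
\Sigma_1=\sum_j\omega_j\Pi f(\xi_j),\qquad
\Sigma_2=\sum_j\omega_j(f-\Pi f)(\xi_j).
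\]
By (G2), $\|\Sigma_1\|_4\le C\|\Sigma_1\|_2$. By \eqref{eq:M1} and
\eqref{eq:M2},
\[
\|\Sigma_2\|_2^2\ge WF_1/4,\qquad
\|\Sigma_2\|_4\le C\big((WF_1)^{1/2}+(WF_1)^{1/4}\big)
\le C\|\Sigma_2\|_2 .
\]
Hence $\Sigma=\Sigma_1+\Sigma_2$ satisfies $\|\Sigma\|_4\le C\|\Sigma\|_2$
and $\|\Sigma\|_2^2\ge\mu_n/32$. The Paley--Zygmund inequality for
$\Sigma^2$ proves \eqref{eq:anti}.

The set $B=O_M\cap\{\mu_n\ge1\}$ is bounded, and we may assume that it
has positive measure. Let $\Theta\in[0,1]$ be the proportion of $B$,
with respect to $\mu_n\,dx\,dy$, on which the event in \eqref{eq:anti}
occurs. Then $\E\Theta\ge c$, so $P(\Theta\ge c/2)\ge c/2$. On this
event, $\iint_BS_{n,0}^2\ge(c^2/2)\iint_B\mu_n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nec}]
Shifting the observations translates $S_{n,0}$ and preserves
\eqref{eq:star}. It also preserves \eqref{eq:Lambda}, and hence
\eqref{eq:T}. We may thus assume that both medians are zero.

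\emph{Step 1: the region $\{\mu_n\ge1\}$.} Put
$V_n=\iint_{\{\mu_n\ge1\}}\mu_n$, and let $c$ be as in
Lemma~\ref{lem:lower}. Given $\varepsilon>0$, choose $M\ge M_0$ such
that the upper limit in \eqref{eq:star} is less than $c$. The lemma then
forces $V_n\le\varepsilon d_n^2/c+4M^2n$ for large $n$. Consequently
\begin{equation}\label{eq:Vn}
V_n=o(d_n^2).
\end{equation}

\emph{Step 2: the centering term on $B_n=\{\mu_n<1\}$.} The set
$\{\mu_n\ge2^{-k}\}=\{\mu_{2^kn}\ge1\}$ has area at most $V_{2^kn}$. By
\eqref{eq:Vn}, Potter's bounds and $2H<2$,
\[
\iint_{B_n}\mu_n^2\le\sum_{k\ge1}4^{1-k}V_{2^kn}=o(d_n^2).
\]
Fix $\varepsilon>0$. The events $\{\chi_x(X_j)=1\}$ are nested on each
half-axis. With probability at least $1-2\varepsilon$, therefore,
$N_1(x)=0$ for all $x$ with $nF_1(x)<\varepsilon$. The same holds for
$N_2$. Where $nF_1\ge\varepsilon$ and $nF_2\ge\varepsilon$, independence
and \eqref{eq:counts} give $\E(N_1N_2/n)^2\le C_\varepsilon\mu_n^2$.
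Since $\varepsilon$ is arbitrary,
\[
\iint_{B_n}(N_1N_2/n)^2=o_P(d_n^2).
\]

\emph{Step 3: the counts on $B_n$.} By \eqref{eq:counts},
$\E S_{n,0}^2\le C$ on $B_n$. The integral of $S_{n,0}^2$ over
$B_n\cap[-M,M]^2$ is thus $O_P(1)$ for each $M$. With \eqref{eq:star} we
obtain $\iint_{B_n}S_{n,0}^2=o_P(d_n^2)$. Define
$g_n(\zeta_j)=\iint_{B_n}\chi_x(X_j)\chi_y(Y_j)\,dx\,dy$. As $N$ is
integer-valued, Step 2 yields
\[
\sum_{j=1}^ng_n(\zeta_j)=\iint_{B_n}N\le\iint_{B_n}N^2=o_P(d_n^2).
\]
Put $f_n=\min\{1,g_n/d_n^2\}$ and $\lambda_n=n\E f_n(\zeta_1)$. The sum
$\sum_jf_n(\zeta_j)$ tends to zero in probability. Its mean is
$\lambda_n$, and by \eqref{eq:M3} its $L^2$-norm is at most
$C(\lambda_n+\lambda_n^{1/2})$. By the Paley--Zygmund inequality, no
subsequence of $(\lambda_n)$ can be bounded away from zero. So
$\lambda_n\to0$.

Finally, $|X_1Y_1|=\iint\chi_x(X_1)\chi_y(Y_1)\,dx\,dy$. The part of
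this integral outside $B_n$ has mean $V_n/n$. Hence
\[
n\E\min\{1,|X_1Y_1|/d_n^2\}\le\lambda_n+V_n/d_n^2\longrightarrow0 .
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Assume finite means. Then
$\phi(X_j)-\E\phi(X_j)=\sum_{p\ge r_1}J_pH_p(\xi_j)$ in mean square,
with $\sum_{p\ge r_1}\|J_p\|^2\le\E|X_1|$. The same holds for $Y_j$. For
these centered sequences, the second term of $S_{n,h}$ has second moment
at most $C[\rho_\xi^{r_1}]_n[\rho_\eta^{r_2}]_n=o(n)$. Thus
\[
n^{-1/2}S_{n,h}=\sum_{p\ge r_1,\,q\ge r_2}J_p\otimes K_q\;
n^{-1/2}M_n(p,q,h)+o_P(1).
\]
By orthogonality, the terms with $p+q>l$ have total second moment at
most
\[
\sum_k|\gamma(k)|\sum_{p+q>l}\|J_p\|^2\|K_q\|^2 .
\]
This bound is free of $n$ and tends to zero as $l\to\infty$. It also
holds with $Z(p,q,h)$ in place of $n^{-1/2}M_n(p,q,h)$. By
Proposition~\ref{prop:poly}, the approximation theorem and
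\eqref{eq:iso}, we get joint convergence to
$Z_h=\sum_{p,q}Z(p,q,h)\,\cF(J_p\otimes K_q)$. The covariance formula
follows from (G1) and
\begin{equation}\label{eq:FJK}
\cF(J_p\otimes K_q)(s,t)
=\E[e^{isX_1}H_p(\xi_1)]\,\E[e^{itY_1}H_q(\eta_1)].
\end{equation}

For the converse, shift both medians to zero. If $\|S_{n,0}\|^2/n$ is
bounded in probability, Lemma~\ref{lem:lower} shows that the integrals
of $F_1F_2$ over $O_{M_0}\cap\{\mu_n\ge1\}$ are bounded in $n$. By
monotone convergence, $\E|X_1|\E|Y_1|=\iint F_1F_2<\infty$. Both factors
are positive, so both are finite.

(ii) Assume (a). We apply Proposition~\ref{prop:red} to
$(\xi_j,\eta_{j+h})_j$ with $u=\phi\circ G_1$ and $v=\phi\circ G_2$.
This shows that $J_{r_1},K_{r_2}\in L^2(\R)$ and
\[
S_{n,h}=Q_{n,h}\,J_{r_1}\otimes K_{r_2}+o_P(d_n).
\]
Proposition~\ref{prop:poly}, \eqref{eq:iso} and \eqref{eq:FJK} give the
joint convergence to $R\Psi$. This implies (b) and (c).

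By Proposition~\ref{prop:nec}, it remains to derive \eqref{eq:star} from
each of (b) and (c). Under (b), $S_{n,0}/d_n$ is tight in $L^2(\R^2)$.
On a compact subset of this space, $\iint_{O_M}f^2\to0$ uniformly as
$M\to\infty$. This gives \eqref{eq:star}.

Assume (c). Put $T_n=4\pi^2\|S_{n,0}\|^2/d_n^2$. Let $T_{n,M}$ and
$\kappa_M$ be defined like $T_n$ and $\kappa$, with integration over
$[-M,M]^2$ only. Proposition~\ref{prop:red} applies to the bounded maps
$1_{[-M,M]}\phi(G_i(\cdot))$, so $T_{n,M}\dto\kappa_MR^2$. Therefore
\[
\lim_{M\to\infty}\lim_{n\to\infty}\E\big[e^{-T_{n,M}}-e^{-T_n}\big]
=\lim_{M\to\infty}\E\big[e^{-\kappa_MR^2}-e^{-\kappa R^2}\big]=0 .
\]
The integrand on the left is at least $e^{-T_n}(T_n-T_{n,M})\ge0$, and
$(T_n)$ is tight. This proves \eqref{eq:star}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:test}]
By (G1) and Lemma~\ref{lem:rv}, uniformly in $h<n$,
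\[
\E\|S_{n,h}\|^2\le
C\big(n[\gamma]_n+[\rho_\xi^{r_1}]_n[\rho_\eta^{r_2}]_n\big)\le Cd_n^2 .
\]
The lags $h>l$ thus contribute at most $C\sum_{h>l}|a_h|$ in $L^1$, both
to the normalized statistic and to its limit. Theorem~\ref{thm:main} and
the approximation theorem give the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:poisson}]
Put $T=Q_{n,0}/d_n$, and take $\psi\equiv1$ for the first assertion. Let
$\mathsf e_k$ be the $k$th elementary symmetric polynomial in
$g_n(\zeta_1),\dots,g_n(\zeta_n)$. The Bonferroni inequalities state
that
\[
\Big|\prod_j(1-g_n(\zeta_j))-\sum_{k<l}(-1)^k\mathsf e_k\Big|
\le\mathsf e_l .
\]
It therefore suffices to show, for each $k$, that
\begin{equation}\label{eq:fact}
\E[\psi(T)\mathsf e_k]-\E[\psi(T)]\,\mu^k/k!\longrightarrow0 .
\end{equation}

\emph{Step 1: close indices.} Let $\rho_*=\max_{j\ne0}\bar\rho(j)<1$,
and choose $\varepsilon_0>0$ with $1+\varepsilon_0<2/(1+\rho_*)$. Call a
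tuple of indices separated if all its gaps exceed $n^{\varepsilon_0}$.
Let $U_n$ be the sum of $g_n(\zeta_i)g_n(\zeta_j)$ over the pairs $i<j$
that are not separated. By (G2),
\[
\E U_n\le Cn^{1+\varepsilon_0-2/(1+\rho_*)}\to0 .
\]
By \eqref{eq:M3}, every moment of $\mathsf e_1$ is bounded in $n$. The
tuples that are not separated contribute at most
$U_n\mathsf e_1^{k-2}\le U_n^{1/2}\mathsf e_1^{k-1}$ to $\mathsf e_k$.
This tends to zero in $L^1$ by the Cauchy--Schwarz inequality.

\emph{Step 2: separated indices.} There are $(1+o(1))n^k/k!$ separated
tuples $j_1<\dots<j_k$, and all estimates below are uniform over them.
The vector $(\zeta_{j_1},\dots,\zeta_{j_k})$ has covariance matrix
$I+O(n^{-c})$. On the ball $\{|z|^2\le A\log n\}$, the ratio of its
density to the standard normal density tends to $1$ uniformly. For large
$A$, the complement of this ball has probability $o(n^{-k})$ under both
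laws. Thus $\Gamma=\prod_lg_n(\zeta_{j_l})$ satisfies
$n^k\E\Gamma\to\mu^k$. This proves \eqref{eq:fact} for $\psi\equiv1$.

\emph{Step 3: independence.} Let $\delta<1$. For $j\le n$ we have
\[
\langle\nabla Q_{n,0},e_j^1\rangle=\sqrt{r_1}\,
S_n\big((\rho_\xi(i-j)H_{r_1-1}(\xi_i))_i,(H_{r_2}(\eta_i))_i\big).
\]
By (G1) and Lemma~\ref{lem:rv}, its second moment is at most
\[
C[\rho_\xi]_n\big([\gamma]_n
+n^{-1}[\rho_\xi^{r_1}]_n[\rho_\eta^{r_2}]_n\big)
\le C\rho_\xi(n)d_n^2 .
\]
An analogous bound holds for $e_j^2$.

Let $T'$ be the conditional expectation of $T$ given the orthogonal
complement, in the underlying Gaussian space, of the coordinates of
$\zeta_{j_1},\dots,\zeta_{j_k}$. Then $T'$ is independent of $\Gamma$.
The $2k$ directions that are integrated out have a Gram matrix close to
the identity. The Gaussian Poincar\'e inequality in these directions
gives
\[
\E(T-T')^2\le2\sum_{l=1}^k\sum_{\iota=1}^2
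\E\langle\nabla T,e_{j_l}^\iota\rangle^2=O(n^{-c}).
\]
As $T-T'$ is a polynomial of degree at most $r_1+r_2$, (G2) and Markov's
inequality yield $P(|T-T'|>\varepsilon)=o(n^{-k})$ for every
$\varepsilon>0$. Since $0\le\Gamma\le1$,
\[
\big|\E[\psi(T)\Gamma]-\E\psi(T')\E\Gamma\big|
\le C\varepsilon\E\Gamma+o(n^{-k}).
\]
Also $\E\psi(T')-\E\psi(T)\to0$. Summing over the separated tuples and
letting $\varepsilon\to0$ proves \eqref{eq:fact}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:heavy}]
The sequence $b_n$ is regularly varying with index $1/\tau>1$. Hence
$\lambda>0$ forces $2H\ge1/\tau$, and so $\delta<1$ and $\tau>1/2$. If
$\lambda=\infty$, Jensen's inequality and Karamata's theorem give
\[
n\E\min\{1,|X_1Y_1|/d_n^2\}\le n\E\min\{1,|X_1|\E|Y_1|/d_n^2\}
\le CnP(|X_1|>d_n^2)\to0 .
\]
This proves (iii).

The part $|x|\le1$ of the integral defining $\Xi$ has mean at most
$C\int_0^1x^{-\tau}dx$. The rest involves only finitely many points.
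Hence $\Xi<\infty$. There is an interval of values $x$ for which exactly
one point contributes, and $Y_1$ is not constant. Hence $\Xi>0$.

Now let $\lambda<\infty$ and $h=0$. Choose $\theta\in(1,1/H)$, with
$\theta<2\tau$ if $\tau>1/2$. H\"older's inequality gives
$|J_p(x)|\le CF_1(x)^{1/\theta}$ for $1\le p<m$. By (G1),
\[
|\Cov(\chi_x(X_0),\chi_x(X_k))|\le
CF_1(x)^{2/\theta}|\rho_\xi(k)|^{r_1}+F_1(x)|\rho_\xi(k)|^m .
\]
The expected inner products of the centered $\phi(Y_j)$ are bounded by
$C|\rho_\eta(k)|^{r_2}$. We apply both bounds to the two terms of
$S_{n,0}$. With Lemma~\ref{lem:rv}(ii) this gives
\begin{equation}\label{eq:slice}
\E\int S_{n,0}(x,y)^2dy\le C\big(d_n^2F_1(x)^{2/\theta}+nF_1(x)\big).
\end{equation}
Fix $\varepsilon\in(0,1)$. We split $4\pi^2\|S_{n,0}\|^2/b_n$ into three
ranges of $x$.

\emph{The range $1/\varepsilon<|x|\le\varepsilon b_n$.} By Karamata's
theorem,
\[
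\frac n{b_n}\int_{|x|\le\varepsilon b_n}F_1
\to\frac{\varepsilon^{1-\tau}}{1-\tau}.
\]
If $\tau>1/2$, then $F_1^{2/\theta}$ is integrable, which also shows
that $\kappa<\infty$. If $\tau\le1/2$, Karamata's theorem gives
\[
\frac{d_n^2}{b_n}\int_{|x|\le b_n}F_1^{2/\theta}
\le Cd_n^2n^{-2/\theta}\to0 .
\]
In both cases, by \eqref{eq:slice}, the mean contribution of this range
vanishes as $n\to\infty$ and then $\varepsilon\to0$.

\emph{The range $|x|\le1/\varepsilon$.} If $\lambda=0$, the contribution
is $o_P(1)$ by \eqref{eq:slice}. If $\lambda>0$, we apply
Proposition~\ref{prop:red} with $v=\phi\circ G_2$ and the bounded map
$u=1_{[-1/\varepsilon,1/\varepsilon]}\phi(G_1(\cdot))$. The contribution
is then $\lambda\kappa_\varepsilon(Q_{n,0}/d_n)^2+o_P(1)$, with
constants $\kappa_\varepsilon\uparrow\kappa$ as $\varepsilon\downarrow0$.

\emph{The range $|x|>\varepsilon b_n$.} After rescaling $x$, the
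contribution equals
\begin{equation}\label{eq:top}
4\pi^2\int_{|x|>\varepsilon}\Big\|\sum_{j=1}^n\chi_x(X_j/b_n)
\big(\phi(Y_j)-\bar\phi_n\big)\Big\|^2dx ,
\end{equation}
where $\bar\phi_n=n^{-1}\sum_j\phi(Y_j)\to\E\phi(Y_1)$ in probability.
This is a continuous function of $\bar\phi_n$ and of the finite point
measure
\[
\mathcal P_n=\sum_j1\{|X_j|>\varepsilon b_n\}\,\delta_{(X_j/b_n,Y_j)},
\]
in the weak topology. For bounded continuous $f\ge0$ we apply
Proposition~\ref{prop:poisson} to
\[
g_n(\zeta_j)=\big(1-e^{-f(X_j/b_n,Y_j)}\big)1\{|X_j|>\varepsilon b_n\}.
\]
It shows that the Laplace functionals of $\mathcal P_n$ converge to
those of the Poisson process restricted to $|x|>\varepsilon$. This is
equivalent to convergence in distribution
\citep[Theorems 4.11 and 4.19]{Ka}. If $\lambda>0$, we obtain the same
limit after reweighting the probability measure by $\psi(Q_{n,0}/d_n)$,
for any positive bounded Lipschitz $\psi$. So the convergence is joint
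with $Q_{n,0}/d_n\dto R$, and the two limits are independent.

Consequently \eqref{eq:top} converges to the part of $\Xi$ with
$|x|>\varepsilon$, which increases to $\Xi$ as $\varepsilon\downarrow0$.
The approximation theorem yields (i) and (ii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:linear}]
We use martingale projections, as \citet{Wu} does for the empirical
process. Let $\varphi_\varepsilon$ be the characteristic function of
$\varepsilon_0$, and put
$\varphi_k(s)=\prod_{j<k}\varphi_\varepsilon(c_js)$. By H\"older's
inequality, $\varphi_{k_0}\in L^2(\R)$ for some $k_0$. Hence $X_0$ has a
density $f_X\in L^2(\R)$.

Put $A_k=\phi(X_k)-\E\phi(X_k)$ and
$\mathsf P_0=\E(\,\cdot\mid\varepsilon_j,j\le0)
-\E(\,\cdot\mid\varepsilon_j,j<0)$. For large $k$, the Fourier transform
of $\mathsf P_0A_k/c_k$ is
\[
\varphi_k(s)\,\exp\Big(is\sum_{j>k}c_j\varepsilon_{k-j}\Big)\,
\frac{e^{isc_k\varepsilon_0}-\varphi_\varepsilon(c_ks)}{isc_k}.
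\]
For each $s\ne0$ it tends in probability to $\varphi_X(s)\varepsilon_0$.
It is dominated by $|\varphi_{k_0}(s)|(|\varepsilon_0|+1)$. So
$A_k'=A_k-X_kf_X$ satisfies $\E\|\mathsf P_0A_k'\|^2=o(c_k^2)$.

Write $\rho_X(k)=\Cov(X_0,X_k)$. Then
$\rho_X(k)\sim\sum_j|c_jc_{j+k}|\sim Ckc_k^2$, which is regularly
varying with index $-\alpha$. Any fixed number of terms of this sum is
negligible. The projections at different times are orthogonal, and the
tail $\sigma$-field is trivial. Hence
\[
\big|\E\langle A_0',A_k'\rangle\big|\le\sum_{j\ge0}
\big(\E\|\mathsf P_0A_j'\|^2\,\E\|\mathsf P_0A_{j+k}'\|^2\big)^{1/2}
=o(\rho_X(k)).
\]
The same holds for the cross-covariances of $(A_j')$ and $(X_jf_X)$.
Thus $\gamma_A(k)\sim\|f_X\|^2\rho_X(k)$, and the partial sums of
$(A_j')$ are $o_P(n\rho_X(n)^{1/2})$.

By \citet{Da}, the finite-dimensional distributions of
$n^{-1}\rho_X(n)^{-1/2}\sum_{1\le j\le nu}X_j$ converge to those of the
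fractional Brownian motion in (G5) with $r=1$ and $D_\xi=\alpha$. The
same reasoning applies to $(Y_j)$. Theorem~\ref{thm:product} now gives
\[
\frac{S_{n,0}}{n(\rho_X(n)\rho_Y(n))^{1/2}}\dto R\,f_X\otimes f_Y .
\]
The claim follows from \eqref{eq:iso}, since
$\cF(f_X\otimes f_Y)(s,t)=-st\,\varphi_X(s)\varphi_Y(t)$.
\end{proof}

\end{document}
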